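# FINITE TERMINATION AND ORDERS ABOVE TWO FOR SECANT-TYPE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Newton's method is the fastest of the secant-type methods that have one free real parameter per step. Consider a $C^2$ system of $d\ge2$ real equations with a simple solution, and use the integral divided difference. For almost every value of the second derivative at the solution, every sufficiently close starting point admits parameters near Newton's for which the method reaches the solution exactly in finitely many steps. Away from an algebraic set of starting directions, $d+\lfloor\log_2d\rfloor-1$ steps suffice, and at least $d$ are needed if the nodes stay near the solution. These parameters depend on the unknown solution. If the second derivative is also Lipschitz, a rule using no additional evaluations attains an R-order slightly above two, again away from exceptional directions. In contrast, we give a quadratic equation in an infinite-dimensional Banach space for which no parameters give an R-order above two, unless the starting points are collinear with the solution.

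## 1. Introduction

Let $\mathcal X,\mathcal Y$ be real Banach spaces, let $D\subseteq\mathcal X$ be open and convex, and let $F:D\to\mathcal Y$ be of class $C^2$. We consider a solution $x^*$ of

$$F(x)=0\tag{1.1}$$

at which $F'(x^*)$ is invertible. Given $x_{-1},x_0$ and real numbers $\theta_n$, the secant-type method is

$$x_{n+1}=x_n-\mathcal A_n^{-1}F(x_n),\qquad \mathcal A_n=\delta F(x_n,y_n),\qquad y_n=\theta_nx_n+(1-\theta_n)x_{n-1}.\tag{1.2}$$

We use the divided difference $\delta F(x,y)=\int_0^1F'(y+\xi(x-y))\,d\xi$. The choices $\theta_n=0$, $1$ and $2$ give the secant method, Newton's method and a method of Kurchatov type.

Argyros and Magreñán [2] analysed (1.2) for arbitrary bounded sequences $\{\theta_n\}$. Their Remark 3.3 recommends choosing the sequence so as to optimize the error bounds. In their Table 1, Newton's method has computational order $2$ and the other choices have order about $1.618$. This suggests a question.

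*How fast can* (1.2) *converge when $\{\theta_n\}$ is chosen as well as possible? Is Newton's method the best member of the family?*

Constant parameters in $[0,1]$ were studied in [9, 10]. Amat and Busquier [1] improved on the secant order by letting the parameter approach Newton's value. Related families in which both nodes move attain order two [4, 11]. Order $1+\sqrt2$ is classical for scalar methods with memory [16] and for the King–Werner method [18], but the extra node of the latter is not confined to the line through $x_{n-1}$ and $x_n$. We know of no earlier result giving (1.2) an order above two for general systems. The difficulty is that $\theta_n$ is one number, whereas the leading error term is a vector.

Let $\mathcal X=\mathcal Y=\mathbb R^d$, $d\ge2$, and put

$$B=\tfrac12F'(x^*)^{-1}F''(x^*).\tag{1.3}$$

Definition 2.3 introduces *regular* and *generic* bilinear maps. Almost every symmetric $B$ is both. We prove the following results.

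* If $B$ is regular and the starting data are close to $x^*$ and away from exceptional directions, then suitable parameters give $x_N=x^*$ with $N\le d+\lfloor\log_2d\rfloor-1$. Fewer than $d$ steps are impossible with nodes near $x^*$ (Theorem 3.3).
* If $B$ is generic, then finite termination is possible from **every** point of a ball about $x^*$, with $|1-\theta_n|\le C\|x_0-x^*\|$ (Theorem 3.4).
* The preceding results assert existence only. If $B$ is regular and $F''$ is Lipschitz, then parameters computed from the data already produced by (1.2) give an R-order above two, for close starting points away from exceptional directions (Theorem 4.1).

Theorem 4.3 shows that both finite termination and orders above two can fail in infinite dimension.

Finite termination is familiar for linear systems, as in Gay's $2d$-step theorem for Broyden's method [6]. Here the system is nonlinear. Iteration parameters have been treated as controls before, for example for inverse iteration in [7]. Our use of mod 2 cohomology to produce zeros of real bilinear expressions follows an idea of Stiefel [15] and Hopf [8]. Theorem 3.4 also relies on a theorem of Fakhruddin [5].

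Section 2 studies the sequences that model the errors. Section 3 treats finite termination, Section 4 treats the order of convergence, and Section 5 contains examples.

## 2. Model sequences for the secant-type method

Let $d\ge2$, let $B:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ be bilinear, and put $Q(u)=B(u,u)$. We write $Q^j$ for the $j$-th iterate of $Q$, and we extend $B$ to $\mathbb C^d$ when needed. For $u,v\in\mathbb R^d$ and $\tau_n\in\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$, define

$$u_{-1}=v,\quad u_0=u,\quad u_{n+1}=B(u_n,z_n),\quad z_n=\begin{cases}u_n+\tau_nu_{n-1},&\tau_n\in\mathbb R,\\ u_{n-1},&\tau_n=\infty.\end{cases}\tag{2.1}$$

We look for finite parameters giving $u_N=0$, in a way that survives perturbation. We leave $d$ of the parameters free and set the others equal to zero. The first lemma determines which are free.

Let $R$ be the automorphism $f(X,Y)\mapsto f(X+Y,X)$ of $\mathbb F_2[X,Y]$. A homogeneous polynomial of degree $k\ge1$ can be written uniquely as $f=cY^k+Xg$. Put

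$$Sf=cX^k,\qquad \Delta f=Rg.\tag{2.2}$$

**Lemma 2.1.** *For each $k\ge2$ there is a composition of $k$ operators $\Delta$ and at most $\lfloor\log_2k\rfloor-1$ operators $S$ which maps $X^k$ to $1$.*

*Proof.* We have $\Delta X=\Delta^2X^2=\Delta^3X^3=1$. Let $k\ge4$, and write $k=q+r$, where $q$ is a power of two and $0\le r<q$. We first show that

$$\Delta^{r+1}X^k\ne0.\tag{2.3}$$

The forms $\ell_i=R^{-i}X$, $i\ge0$, run periodically through $X,Y,X+Y$. By (2.2), $f=c\ell_1^k+\ell_0R^{-1}\Delta f$. If (2.3) fails, iterating this identity gives $c_i\in\mathbb F_2$ such that

$$X^qX^r=\sum_{i=0}^rc_i\,\ell_{i+1}^q\,b_i,\qquad b_i=\ell_0\cdots\ell_{i-1}\ell_{i+1}^{\,r-i}.\tag{2.4}$$

The forms $b_0,\dots,b_r$ are linearly independent. Indeed, take a nontrivial relation with least index $i$, divide by $\ell_0\cdots\ell_{i-1}$, and reduce modulo $\ell_i$. This gives $\ell_{i+1}^{r-i}\equiv0$, which is false.

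Now $(X+Y)^q=X^q+Y^q$. Since $r<q$, the multipliers of $X^q$ and of $Y^q$ in (2.4), which have degree $r$, can be compared separately. Those of $Y^q$ give $c_i=0$ unless $i\equiv2\pmod3$. The remaining $b_i$ are all divisible by $\ell_1=Y$, whereas $X^k$ is not. This proves (2.3).

Let $j\le k$ be maximal with $\Delta^jX^k\neq0$. If $j=k$, we are done. Otherwise $\Delta^jX^k=Y^{k-j}$, and $1\le k-j<q$ by (2.3). Then $S\Delta^jX^k=X^{k-j}$. We finish by induction, or by $\Delta X=1$ if $k-j=1$. $\square$

Fix such a composition $O_0O_1\cdots O_{N-1}$ for $k=d$, and let $J=\{n:O_n=\Delta\}$. Then

$$|J|=d,\qquad d\le N\le d+\lfloor\log_2d\rfloor-1.\tag{2.5}$$

Let $\mathcal T$ be the set of $\tau\in\widehat{\mathbb R}^N$ with $\tau_n=0$ for $n\notin J$. Let $\mathcal T_0\cong\mathbb R^d$ consist of its members with finite entries. For $t\in\mathcal T_0$, denote the vector $u_N$ of (2.1) by $P(t;B,u,v)$. It is polynomial in all its arguments. We call $(B,u,v)$ *admissible* if $u_N\ne0$ for every $\tau\in\mathcal T\setminus\mathcal T_0$.

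**Lemma 2.2.** *Suppose that $(B,u,v)$ is admissible. Then there are $T,\eta>0$ such that every continuous map $G:\{t\in\mathcal T_0:\|t\|\le T\}\to\mathbb R^d$ satisfying $\|G(t)-P(t;B,u,v)\|<\eta$ on this ball has a zero.*

*Proof.* We construct closed manifolds $\mathcal M_n$ carrying real line bundles $L_n$ and $L_{n-1}$. Pullbacks are omitted from the notation. Let $\mathcal M_0$ be a point, with $L_0=L_{-1}=\mathbb R$.

If $n\in J$, let $\mathcal M_{n+1}$ be the projective bundle $\mathbb P(L_n\oplus L_{n-1})$ over $\mathcal M_n$, and let $\Lambda_n\subset L_n\oplus L_{n-1}$ be its tautological line bundle. If $n\notin J$, let $\mathcal M_{n+1}=\mathcal M_n$ and $\Lambda_n=L_n\oplus0$. In both cases put $L_{n+1}=L_n\otimes\Lambda_n$. Define fibrewise linear maps $\varphi_n:L_n\to\mathbb R^d$ by

$$\varphi_{-1}(1)=v,\quad\varphi_0(1)=u,\quad\varphi_{n+1}\big(a\otimes(b,c)\big)=B(\varphi_na,\ \varphi_nb+\varphi_{n-1}c).$$

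Each $\tau\in\mathcal T$ determines a point of $\mathcal M_N$ and generators $g_n$ of the fibres of $L_n$, as follows. Start with $g_{-1}=g_0=1$. At step $n$, select the line spanned by $\lambda_n=(g_n,\tau_ng_{n-1})$, or by $\lambda_n=(0,g_{n-1})$ if $\tau_n=\infty$, and put $g_{n+1}=g_n\otimes\lambda_n$. This gives a bijection $\mathcal T\to\mathcal M_N$, and $\varphi_n(g_n)=u_n$. It maps $\mathcal T_0$ homeomorphically onto an open set, over which $g_N$ is a continuous frame. Thus $\varphi_N$ is a section of $(L_N^*)^{\oplus d}$ represented by $P$ over $\mathcal T_0$.

We claim that every continuous section of this bundle has a zero. Let $a_n$ be the first Stiefel–Whitney class of $L_n$. The top class of the bundle is $a_N^d$, so it suffices to prove that $a_N^d\ne0$ (see [14, §4]).

Let $n\in J$. By the projective bundle theorem [12], $H^*(\mathcal M_{n+1};\mathbb F_2)$ is free over $H^*(\mathcal M_n;\mathbb F_2)$ with basis $1,\gamma$, where $\gamma$ is the first class of $\Lambda_n$, and $(\gamma+a_n)(\gamma+a_{n-1})=0$. Since $a_{n+1}=a_n+\gamma$, the pair $1,a_{n+1}$ is also a basis, and

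$$a_{n+1}^2=a_{n+1}(a_n+a_{n-1}).$$

For homogeneous $f$ of positive degree, it follows that

$$f(a_{n+1},a_n)=(Sf)(a_n,a_{n-1})+a_{n+1}\,(\Delta f)(a_n,a_{n-1}).$$

If $n\notin J$, then $a_{n+1}=0$ and $f(a_{n+1},a_n)=(Sf)(a_n,a_{n-1})$. In both cases, $(O_nf)(a_n,a_{n-1})\ne0$ implies $f(a_{n+1},a_n)\ne0$. Since $O_0\cdots O_{N-1}X^d=1$, the claim follows.

By admissibility, the compact zero set of $\varphi_N$ lies in $\mathcal T_0$, hence in a ball $\|t\|<T$. Put $\eta=\min_{\|t\|=T}\|P(t)\|>0$. Suppose that a map $G$ as in the statement has no zero. Modify $\varphi_N$ inside the ball by using $G(2t)$ for $\|t\|\le T/2$, and by interpolating linearly in $\|t\|$ from $G(Tt/\|t\|)$ to $P(Tt/\|t\|)$ for $T/2\le\|t\|\le T$. The result is a continuous section without zeros, contrary to the claim. $\square$

We next show that most triples are admissible. Consider the homogeneous polynomial maps obtained from

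$$w_0(u)=u,\quad w_1(u)=Q(u),\quad w_{n+1}=B(w_n,w_n)\ \text{ or }\ B(w_n,w_{n-1})\quad(n\ge1).\tag{2.6}$$

The two alternatives correspond to a Newton step and a secant step.

**Definition 2.3.** The map $B$ is *regular* if none of the finitely many maps $w_n$, $n\le N+1$, has a zero in $\mathbb C^d\setminus\{0\}$. A symmetric $B$ is *generic* if its $d^2(d+1)/2$ coefficients are algebraically independent over $\mathbb Q$.

Regularity means that finitely many resultants do not vanish. These are polynomials over $\mathbb Q$ in the coefficients of $B$. They are nonzero at the coordinatewise product, for which each $w_n$ has the form $(\xi_1,\dots,\xi_d)\mapsto(\xi_1^k,\dots,\xi_d^k)$. Hence the regular symmetric maps form an open dense set of full measure, and every generic map is regular. Almost every symmetric map is generic.

We shall use the following fact several times. If a homogeneous polynomial map $\mathbb C^d\to\mathbb C^d$ of positive degree vanishes only at $0$, then any perturbation of it by terms of lower degree has finitely many zeros. Indeed, the zero set is algebraic and bounded. In particular, for regular $B$ the map $Q$ has finite fibres and is therefore dominant.

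**Lemma 2.4.** *Suppose that $B$ is regular. Then the following assertions hold.*

*(a) There is a nonzero real polynomial $p(u,v)$, homogeneous in each of $u$ and $v$, with this property: if $p(u,v)\ne0$, then $(B,u,v)$ is admissible and $u_{d-1}\ne0$ for all $\tau\in\widehat{\mathbb R}^{d-1}$.*

*(b) There is a nonzero homogeneous real polynomial $h$ such that $(B,Q(u),u)$ is admissible whenever $h(u)\ne0$.*

*Proof.* Fix $\tau$. Write $v=v'$ if $\tau_0$ is finite, and $v=u+v'$ otherwise. For fixed $v'$, the vector $z_0$ is $u$ plus a constant. The degrees in (2.6) increase strictly, so induction gives

$$u_n=w_n(u)+\text{terms of lower degree in }u,$$

where a finite parameter selects the first alternative in (2.6) and an infinite parameter selects the second. Thus, for $n\le N+1$ and fixed $(\tau,v')$, the equation $u_n=0$ has finitely many solutions $u$.

Both $\mathcal T\setminus\mathcal T_0$ and $\widehat{\mathbb R}^{d-1}$ are finite unions of cells $\mathbb R^j$ with $j\le d-1$. Hence the pairs $(u,v)$ violating the conclusion of (a) form a semialgebraic set of dimension at most $2d-1$. Such a set lies in the zero set of a nonzero polynomial [3, §2.8].

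The sequence starting from $(Q(u),u)$ is a shift of the sequence starting from $(u,0)$ with an additional first parameter $0$. The same argument, with $n=N+1$, shows that the vectors violating the conclusion of (b) form a semialgebraic set of dimension at most $d-1$.

Finally, multiplying $u$ and $v$ by nonzero scalars multiplies each $u_n$ by a nonzero scalar $c_n$, provided that $\tau_n$ is replaced by $\tau_nc_n/c_{n-1}$. This replacement preserves $0$ and $\infty$. The exceptional sets are therefore invariant under scaling, and we may pass to homogeneous components of the two polynomials. $\square$

For regular $B$, the map $Q$ induces an endomorphism $\Phi[u]=[Q(u)]$ of $\mathbb P^{d-1}(\mathbb C)$.

**Lemma 2.5.** *Suppose that $B$ is generic. Then:*

*(a) every infinite orbit of $\Phi$ is Zariski dense;*

*(b) only countably many points have a finite orbit;*

*(c) $B(u,\cdot)$ is invertible whenever $[u]$ is periodic.*

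*Proof.* Fakhruddin [5] proved that, for an endomorphism of complex projective space of degree at least two with coefficients algebraically independent over $\mathbb Q$, every infinite subset of an orbit is Zariski dense. This gives (a).

A point of period $m$ has a representative satisfying $Q^m(u)=u$, and this equation has finitely many solutions. Since $\Phi$ has finite fibres, (b) follows.

For (c), fix $m$. By elimination theory, the complex symmetric $B$ for which

$$Q^m(u)\wedge u=0,\qquad\det B(u,\cdot)=0$$

has a nonzero solution form an algebraic set defined over $\mathbb Q$. It suffices to exhibit one $B$ outside this set.

We use the symmetric product construction (see [17]). The map $g(z)=1-2/z^2$ has no periodic critical point, since $0\mapsto\infty\mapsto1\mapsto-1\mapsto-1$. It acts on unordered $(d-1)$-tuples of points of $\mathbb P^1$, which form $\mathbb P^{d-1}$. The induced endomorphism has topological degree $2^{d-1}$, so it is given by a quadratic map $Q$.

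A periodic tuple consists of periodic points of $g$. The map $g$ is injective on its periodic points and noncritical at them, so it is injective on a neighbourhood of the entries of the tuple. The induced holomorphic map is therefore locally injective, and its differential is invertible. If $[u]$ is such a tuple and $B(u,z)=0$ with $z\ne0$, then $z$ is not parallel to $u$, because $Q(u)\ne0$. So $z$ defines a nonzero tangent vector annihilated by that differential, which is impossible. $\square$

## 3. Finite termination of the secant-type method

In this section $\mathcal X=\mathcal Y=\mathbb R^d$, $d\ge2$, and $B$ is given by (1.3). We write $U(x,r)$ for the open ball with centre $x$ and radius $r$, and put

$$e_n=x_n-x^*,\qquad f_n=y_n-x^*.$$

Since $F(x_n)=\delta F(x_n,x^*)e_n$, we have $e_{n+1}=\mathcal A_n^{-1}\big(\delta F(x_n,y_n)-\delta F(x_n,x^*)\big)e_n$. Hence

$$e_{n+1}=B_{x_n,y_n}(e_n,f_n),\tag{3.1}$$

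where

$$B_{x,y}=\delta F(x,y)^{-1}\int_0^1\!\!\int_0^1(1-\xi)\,F''\big(x^*+\xi(x-x^*)+\zeta(1-\xi)(y-x^*)\big)\,d\zeta\,d\xi .$$

The bilinear map $B_{x,y}$ is defined and continuous near $(x^*,x^*)$, where it equals $B$. It is Lipschitz in $(x,y)$ if $F''$ is Lipschitz.

For $s,\sigma>0$ and real $t_n$, consider the data

$$x_0=x^*+su,\quad x_{-1}=x_0+\sigma v,\quad \theta_0=1-t_0\frac s\sigma,\quad\theta_n=1-t_ns^{2^{n-1}}\ \ (n\ge1).\tag{3.2}$$

**Lemma 3.1.** *Fix $n$, and let $u,v,t_0,\dots,t_{n-1}$ range over a bounded set. For small $s$, the first $n$ steps with data* (3.2) *are well defined and continuous in $t$, and their nodes lie within $O(s)$ of $x^*$. Uniformly on that set and in $\sigma$,*

$$s^{-2^n}e_n\to u_n\qquad(s\to0),$$

*where $u_n$ is given by* (2.1) *with $\tau=t$. If $F''$ is Lipschitz, the difference is $O(s)$.*

*Proof.* Put $\tilde u_j=s^{-2^j}e_j$. Then $f_0=s(u+t_0v)$ and

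$$f_j=s^{2^j}\big(\tilde u_j+t_j\tilde u_{j-1}-t_js^{2^{j-1}}\tilde u_j\big)\qquad(j\ge1).$$

By (3.1), $\tilde u_{j+1}=B_{x_j,y_j}(\tilde u_j,s^{-2^j}f_j)$. All the assertions follow by induction on $j$. $\square$

**Lemma 3.2.** *Suppose that $(B,\bar u,\bar v)$ is admissible. Then there are a neighbourhood $V$ of $(\bar u,\bar v)$ and $T,r>0$ such that, for $(u,v)\in V$, $0<s<r$ and $\sigma>0$, some $t\in\mathcal T_0$ with $\|t\|\le T$ gives $x_N=x^*$ in* (3.2).

*Proof.* Take $T,\eta$ from Lemma 2.2. For small $V$ and $r$, Lemma 3.1 shows that $G(t)=s^{-2^N}e_N$ is within $\eta$ of $P(t;B,\bar u,\bar v)$ on $\|t\|\le T$. Thus $G$ has a zero. $\square$

We can now bound the number of steps from both sides.

**Theorem 3.3.** *Suppose that $B$ is regular. Let $K$ be a compact set of pairs of unit vectors on which the polynomial $p$ of Lemma 2.4 does not vanish. Then there are $r,C>0$ such that the following assertions hold whenever*

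$$x_0=x^*+su,\quad x_{-1}=x_0+\sigma v,\quad(u,v)\in K,\quad0<s<r,\quad\sigma>0.$$

*(a) There are real parameters satisfying*

$$|1-\theta_0|\le Cs/\sigma,\qquad|1-\theta_n|\le Cs^{2^{n-1}}\quad(1\le n<N)$$

*for which* (1.2) *is well defined, has its nodes in $U(x^*,Cs)$, and gives $x_N=x^*$. Here $N\le d+\lfloor\log_2d\rfloor-1$.*

*(b) If $n<d$ and $x_j,y_j\in U(x^*,r)$ for $0\le j<n$, then $x_n\ne x^*$, whatever the parameters.*

*Proof.* Assertion (a) follows from Lemmas 2.4, 3.1 and 3.2 by a finite covering of $K$.

Suppose that (b) fails for every $r$. Then there are a fixed $n\le d-1$ and a sequence of runs with $e_n=0$, whose nodes tend to $x^*$ and whose initial directions tend to some $(u,v)\in K$. In each run, put $b_{-1}=x_{-1}-x_0$ and $b_j=e_j$ for $j\ge0$. We construct $\tau_0,\dots,\tau_{n-1}$ such that, along a subsequence,

$$b_j\ne0\quad\text{and}\quad\mathbb Rb_j\to\mathbb Ru_j\qquad(-1\le j\le n).\tag{3.3}$$

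This holds for $j=-1,0$. Assume that it holds up to some $j<n$. By Lemma 2.4(a), $u_{j+1}\ne0$ for every choice of $\tau_j$. Hence $z_j$ never vanishes, so $u_j$ and $u_{j-1}$ are linearly independent. The planes spanned by $b_j,b_{j-1}$ therefore converge to the plane spanned by $u_j,u_{j-1}$.

By (1.2), $f_j$ is a nontrivial linear combination of $b_j$ and $b_{j-1}$. Thus $f_j\ne0$, and along a subsequence $\mathbb Rf_j\to\mathbb Rz_j$ for some $\tau_j\in\widehat{\mathbb R}$. Since $B(u_j,z_j)\neq0$, identity (3.1) gives (3.3) for $j+1$. The case $j=n$ contradicts $e_n=0$. $\square$

If more steps are allowed, the exceptional directions can be removed.

**Theorem 3.4.** *Suppose that $B$ is generic. Then there are an integer $m$ and $r,C>0$ with the following property. For every $x_0\in U(x^*,r)$ and every $x_{-1}$, there are real parameters with*

$$\theta_0=1,\qquad|1-\theta_n|\le C\|x_0-x^*\|\quad(1\le n<m)$$

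*for which* (1.2) *is well defined and $x_m=x^*$.*

*Proof.* Since $\theta_0=1$, the point $x_{-1}$ plays no role. Call a real point $[u]\in\mathbb P^{d-1}$ *good* if the following holds. Every sequence of starting points with $0\ne e_0\to0$ and $[e_0]\to[u]$ has a subsequence along which termination is possible in a bounded number of steps, with $\theta_0=1$ and $1-\theta_n=O(\|e_0\|)$.

It suffices to show that every real point is good. Indeed, if the theorem fails, then for each $k$ there is a starting point with $0<\|e_0\|<1/k$ from which termination in $k$ steps with $\theta_0=1$ and $|1-\theta_n|\le k\|e_0\|$ is impossible. A limit point of the directions $[e_0]$ is then not good.

Consider a sequence as in the definition, indexed by $k$, and put $s=\|e_0\|$. After passing to a subsequence and normalizing $u$, we have $e_0/s\to u$. By (3.1), the initial Newton step gives

$$x_1=x^*+s^2a_k,\qquad x_0=x_1+sv_k,\qquad(a_k,v_k)\to(Q(u),u).\tag{3.4}$$

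If $h(u)\ne0$, then Lemma 2.4(b) and Lemma 3.2, applied with $(s^2,s)$ in place of $(s,\sigma)$, show that $[u]$ is good. Moreover, (3.4) shows that $[u]$ is good whenever $\Phi[u]$ is good. An infinite orbit is not contained in $\{h=0\}$, by Lemma 2.5(a). Hence all real points with infinite orbit are good, and it remains to treat periodic points.

Let $[u]$ be periodic. Then $B(Q(u),\cdot)$ is invertible by Lemma 2.5(c). The choice $\theta_1=1-ts$ gives

$$f_1=s^2(a_k+tv_k).$$

If $a_k$ and $v_k$ are linearly dependent along a subsequence, then bounded values of $t$ give $f_1=0$, and hence $x_2=x^*$.

Otherwise we may assume that they span planes $\Pi_k$ converging to a plane $\Pi$, which contains $u$. The points $[B(Q(u),z)]$ with $0\ne z\in\Pi$ form a real projective line. By Lemma 2.5(b), we can choose $z\in\Pi$, not parallel to $u$, such that this point has an infinite orbit and is therefore good.

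Take $\zeta_k\in\Pi_k$ with $\zeta_k\to z$. The bases $(\zeta_k,v_k)$ of $\Pi_k$ converge to an independent pair. Hence $a_k+t_kv_k=\alpha_k\zeta_k$ with bounded $t_k$ and $\alpha_k$, and $\alpha_k\ne0$ because $a_k,v_k$ are independent. For $\theta_1=1-t_ks$, identity (3.1) gives

$$e_2=s^4\alpha_kB_{x_1,y_1}(a_k,\zeta_k).$$

Thus $e_2\neq0$, $\|e_2\|=O(s^4)$, and $[e_2]$ tends to the good point $[B(Q(u),z)]$. Restarting from $x_2$ shows that $[u]$ is good. $\square$

**Remark 3.5.** (a) If $B$ is regular, then $Q$ does not vanish on the unit sphere. By (3.1), Newton's method satisfies $\|e_{n+1}\|\ge c\|e_n\|^2$ near $x^*$, with $c>0$. Under the hypotheses of either theorem it therefore has order exactly two, and it never terminates from a nearby $x_0\ne x^*$.

(b) For $d=2,3$ we have $N=d$, so Theorem 3.3 gives the exact least number of steps. For $d\ge4$ we do not know whether additional steps are ever necessary. The integer $m$ in Theorem 3.4 comes from compactness, and we have no explicit bound for it.

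(c) If $\|x_0-x_{-1}\|\ge\|x_0-x^*\|$, the parameters of Theorem 3.3 are uniformly bounded. Continued by $\theta_n=1$, they satisfy condition $(\mathcal D_3)$ of [2]. So do those of Theorem 3.4.

## 4. Order of convergence of the secant-type method

We say that $\{x_n\}$ has R-order at least $\rho>1$ if $\|e_n\|\le Cq^{\rho^n}$ for some $C>0$ and $q\in(0,1)$ (compare [13]).

We first keep the setting of Section 3 and give a rule that requires neither $x^*$ nor $F''$. It works in cycles of

$$M=d+1+N\le2d+\lfloor\log_2d\rfloor$$

steps. A cycle starting at $x_0$ is defined as follows.

$(\mathcal R_1)$ Take $\theta_0=\dots=\theta_d=1$. Put $s=\|x_0-x_1\|$ and $\hat u_j=s^{-2^j}(x_j-x_{j+1})$ for $0\le j\le d$.

$(\mathcal R_2)$ Define a bilinear map $\hat B$ by

$$\hat B(a,\,x_j-x_{j+1})=\tfrac12\mathcal A_d^{-1}(\mathcal A_j-\mathcal A_{j+1})a\qquad(a\in\mathbb R^d,\ 0\le j<d).$$

$(\mathcal R_3)$ Choose a solution $t\in\mathcal T_0$ of least norm of

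$$P\big(t;\hat B,\hat B(\hat u_d,\hat u_d),\hat u_d\big)=\sqrt s\,\hat u_0,\tag{4.1}$$

and take $\theta_{d+1+n}=1-t_ns^{2^{d+n}}$ for $0\le n<N$.

The next cycle starts at $x_M$. The right side of (4.1) is chosen larger than the error in $\hat B$, so that the next cycle starts in almost the same direction.

**Theorem 4.1.** *Suppose that $B$ is regular and $F''$ is Lipschitz near $x^*$. Then the homogeneous polynomial*

$$H(u)=h(Q^d(u))\,\det\big(u,Q(u),\dots,Q^{d-1}(u)\big)$$

*is not identically zero. For each compact set $K$ of unit vectors on which $H\ne0$, there is $r>0$ with the following property. If $x_0=x^*+\varepsilon u$ with $u\in K$ and $0<\varepsilon<r$, then all cycles are well defined, $\theta_n\to1$, and $\{x_n\}$ converges to $x^*$ with R-order at least*

$$\rho=\big(2^M+\tfrac12\big)^{1/M}>2.$$

*Proof.* The first factor of $H$ is nonzero because $Q$ is dominant. Suppose that the determinant vanishes identically. Let $k<d$ be maximal such that $u,Q(u),\dots,Q^{k-1}(u)$ are independent for some $u$, and denote their span by $W(u)$. On a nonempty Zariski open set we have $W(Q(u))=W(u)$. The map $W$ is not constant, since $u\in W(u)$ and $k<d$.

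Some ratio of Plücker coordinates of $W$ is therefore a nonconstant $Q$-invariant function $a/b$, where $a,b$ are coprime forms of a common degree $\nu\ge1$. Since $Q$ has finite fibres, the common zeros of $a\circ Q$ and $b\circ Q$ have codimension at least two. These forms are thus coprime of degree $2\nu$, which contradicts $(a\circ Q)/(b\circ Q)=a/b$. Hence $H\not\equiv0$.

Let $K'$ be a compact neighbourhood of $K$ in the unit sphere on which $H\ne0$. Consider one cycle with $e_0=\varepsilon u$ and $u\in K'$. All estimates below are uniform in $u$. By Lemma 3.1,

$$s=\varepsilon(1+O(\varepsilon)),\qquad\hat u_j=Q^j(u)+O(\varepsilon),\qquad s^{-2^{d+1}}e_{d+1}=Q^{d+1}(u)+O(\varepsilon).\tag{4.2}$$

For small $\varepsilon$, the matrix with columns $\hat u_0,\dots,\hat u_{d-1}$ has a uniformly bounded inverse, so $\hat B$ is well defined. Since $\mathcal A_j=F'(x_j)$ for $j\le d$, we have

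$$\mathcal A_j-\mathcal A_{j+1}=\big(F''(x^*)+O(\varepsilon)\big)(x_j-x_{j+1})\qquad(j<d).$$

Also $\mathcal A_d^{-1}=F'(x^*)^{-1}+O(\varepsilon)$. It follows that $\hat B=B+O(\varepsilon)$.

The triple $(B,Q^{d+1}(u),Q^d(u))$ is admissible by Lemma 2.4(b). Lemma 2.2 and a finite covering of $K'$ show that, for small $\varepsilon$, equation (4.1) has a solution in a fixed ball. A solution of least norm therefore exists and lies in that ball.

Now apply Lemma 3.1 to the pair $x_d,x_{d+1}$, with $(s^{2^{d+1}},s^{2^d})$ in place of $(s,\sigma)$. Since $P$ is Lipschitz on bounded sets, (4.1) and (4.2) give

$$e_M=s^{2^M}\big(\sqrt s\,\hat u_0+O(\varepsilon)\big)=\varepsilon^\kappa\big(u+O(\sqrt\varepsilon)\big),\qquad\kappa=2^M+\tfrac12.\tag{4.3}$$

Within the cycle, $\|e_j\|\le\varepsilon$ and $1-\theta_j=O(\varepsilon)$.

Put $\varepsilon_k=\|e_{kM}\|$. As long as the starting directions remain in $K'$, estimate (4.3) gives $0<2\varepsilon_{k+1}\le(2\varepsilon_k)^\kappa$, and cycle $k$ changes the direction by $O(\sqrt{\varepsilon_k})$. These changes sum to $O(\sqrt{\varepsilon_0})$. For small $r$, induction shows that the directions never leave $K'$. Consequently

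$$\|e_n\|\le\varepsilon_{\lfloor n/M\rfloor}\le(2\varepsilon_0)^{\rho^n/\kappa},$$

and $\theta_n\to1$. $\square$

**Remark 4.2.** The rule uses one value of $F$ and one operator $\mathcal A_n$ per step, as (1.2) always does. The gain is small: $\rho\approx2.006$ for $d=2$. Moreover, (4.1) is a polynomial system whose solution cost we have not counted. The theorem shows that the information available to (1.2) does not limit its order to two. It makes no claim of practical efficiency.

In infinite dimension the situation is different. Let $\mathcal X$ be the real Banach space of functions that are continuous on the closed unit disc, holomorphic inside it, have real Taylor coefficients and vanish at $0$, with the maximum norm. Take

$$F(x)=x+x^2,\qquad D=U(0,\tfrac14),\qquad x^*=0.\tag{4.4}$$

Here $B(u,v)=uv$, so the maps (2.6) again vanish only at $0$.

**Theorem 4.3.** *For the problem* (4.4), *let $x_{-1},x_0\in D$ be linearly independent, and let $\rho>2$. There is $C>0$, independent of $n$ and of the real parameters $\theta_j$, such that*

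$$\|x_n\|\ge\exp(-C\rho^n)$$

*whenever $y_0,\dots,y_{n-1}\in D$. Thus no choice of parameters keeping the nodes in $D$ gives finite termination or an R-order above two.*

*Proof.* For a nonzero holomorphic function $f$ with $|f|\le1$ on the disc, and for $0<a<1$, put

$$\|f\|_a=\max_{|z|=a}|f(z)|,\quad V_a(f)=-\log\|f\|_a,\quad I_a(f)=-\frac1{2\pi}\int_0^{2\pi}\log|f(ae^{i\phi})|\,d\phi.$$

For $0<\eta<1$ we have

$$V_a(f)\le I_a(f)\le\frac{1+\eta}{1-\eta}V_{\eta a}(f)\le\frac{1+\eta}{1-\eta}\cdot\frac{\log(\eta a)}{\log a}\,V_a(f).$$

The second inequality follows from the Poisson inequality for the nonpositive subharmonic function $\log|f|$. The third follows from Hadamard's three circles theorem and $|f|\le1$. Choose first $\eta$ and then $a$ so small that the last coefficient is at most $\rho/2$. Write $V=V_a$. Since $I_a$ is additive on products,

$$V(fg)\le\frac\rho2\big(V(f)+V(g)\big).\tag{4.5}$$

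The operator $\delta F(x,y)$ is multiplication by $1+x+y$. Hence

$$x_{n+1}=x_nr_n,\qquad r_n=\frac{y_n}{1+x_n+y_n}.$$

As long as $y_n\in D$, induction gives $x_n\in D$, $\|r_n\|\le\frac12$ and $r_n(0)=0$, together with the pointwise bound $|r_n|\ge\frac23|y_n|$.

Write $\theta=\theta_{n+1}$ and $\omega=|\theta|+|1-\theta|\ge1$. Then

$$y_{n+1}=\omega x_ng,\qquad g=\frac{\theta r_n+1-\theta}{\omega},\qquad|g|\le1.$$

By the maximum principle,

$$\|g\|_a\ge|g(0)|=\frac{|1-\theta|}\omega,\qquad2\|g\|_a\ge\|g-g(0)\|_a=\frac{|\theta|}\omega\|r_n\|_a.$$

Adding these inequalities gives $3\|g\|_a\ge\|r_n\|_a$. Put $W_n=V(x_n)+V(r_n)$. By (4.5),

$$V(x_{n+1})\le\frac\rho2W_n,\qquad V(r_{n+1})\le\frac\rho2(W_n+\log3)+\log\frac32.$$

Thus $W_{n+1}\le\rho W_n+c$, where $c$ depends only on $\rho$.

Finally, $\|\cdot\|_a$ is a norm on $\mathcal X$, and the line through $x_{-1}$ and $x_0$ misses $0$. Therefore $\|y_0\|_a$ has a positive lower bound independent of $\theta_0$, and $W_0$ is bounded independently of $\theta_0$. We conclude that $W_n\le C\rho^n$ and $\|x_n\|\ge\|x_n\|_a\ge e^{-W_n}$. $\square$

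For (4.4), Newton's method satisfies $\|x_{n+1}\|\le2\|x_n\|^2$. It therefore has the best possible R-order in the family for these starting points.

## 5. Numerical examples

**Example 5.1.** Let $d=3$, $x^*=0$ and

$$F(a,b,c)=(a+a^2-b^2,\ b+2ab,\ c+c^2).$$

In the complex coordinates $a+ib$, $a-ib$, $c$, the map $B$ is the coordinatewise product, so it is regular. Both $a+ib$ and $c$ evolve under (1.2) by the scalar formula $x_{n+1}=x_ny_n/(1+x_n+y_n)$. Take

$$x_{-1}=(0.12,\,-0.08,\,0.2),\qquad x_0=(0.1,\,0.1,\,0.1).$$

With $\theta_0=\frac12$ we obtain $y_0=(0.11,0.01,0.15)$ and $x_1=(\frac1{110},\frac1{110},\frac3{250})$. With $\theta_1=\frac{11}{10}$ we obtain $y_1=(0,0,\frac2{625})$ and $x_2=(0,0,\frac2{52875})$. With $\theta_2=\frac{1269}{1265}$ the last coordinate of $y_2$ vanishes, and $x_3=0$ exactly. Table 1 compares the Euclidean errors with those of Newton's method.

TABLE 1. The errors $\|x_n-x^*\|$ in Example 5.1.

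| $n$ | Newton's method | $\theta=(1/2,\ 11/10,\ 1269/1265)$ |
|---|---|---|
| 1 | $1.84\times10^{-2}$ | $1.76\times10^{-2}$ |
| 2 | $2.77\times10^{-4}$ | $3.78\times10^{-5}$ |
| 3 | $7.24\times10^{-8}$ | $0$ |

The decoupled form only makes the parameters explicit. Regularity is an open condition, so Theorem 3.3 still gives termination in three steps, from close nonexceptional starting data, after adding any sufficiently small quadratic coupling and any smooth terms of higher order.

**Example 5.2.** For $d=4$, the construction of Lemma 2.1 reads

$$X^4\xrightarrow{\ \Delta\ }(X+Y)^3\xrightarrow{\ \Delta\ }X^2+XY+Y^2\xrightarrow{\ \Delta\ }Y\xrightarrow{\ S\ }X\xrightarrow{\ \Delta\ }1.$$

Hence $N=5$ and $J=\{0,2,3,4\}$. Under the hypotheses of Theorem 3.3, a system of four equations is solved exactly by five steps of (1.2), the second of which is a Newton step. Since $\Delta^4X^4=0$, the argument of Lemma 2.2 does not apply to four steps. This is the first dimension in which our upper and lower bounds differ.
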